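\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Substitutes and complements beyond symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a firm with a quasi-linear utility over sets of distinct workers, substitutes and complements are known to be bidirectional. We show that symmetry is far from the only restriction. Call two workers related if they are substitutes or complements. In a large market of identical such firms, the supply of one kind of worker never affects the equilibrium salary of an unrelated kind, even when a chain of relations connects the two. The workers related to a group of $m$ workers split into at most $2^{m-1}$ mutually unrelated parts, and into at most $m$ under gross substitutes. Both bounds are attained. We characterize the feasible patterns for triangle-free networks of groups and, under gross substitutes, for hierarchies. Deciding whether an arbitrary pattern is feasible is NP-hard.
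\end{abstract}

\section{Introduction}\label{Sec_Intro}

Suppose a firm can use an unskilled worker only under the guidance of a skilled one. In a discrete matching market with a skilled worker $s$ and unskilled workers $u_1,u_2$, its preference may be
\begin{equation}\label{exam_in1}
\{s,u_1,u_2\}\succ\{s,u_1\}\succ\{s,u_2\}\succ\{s\}\succ\emptyset .
\end{equation}
Here $s$ is a complement to each unskilled worker, and neither unskilled worker has any effect on the hiring of the other.

Now let salaries vary continuously and let the firm's utility be quasi-linear. \cite{H21} proved that substitutes and complements then become bidirectional, so each $u_i$ would also be a complement to $s$. Can the rest of the pattern be kept? The obvious candidate is the valuation
\begin{equation}\label{exam_in2}
v(X)=|X\cap\{u_1,u_2\}| \ \text{ if } s\in X,\qquad\qquad v(X)=0 \ \text{ if } s\notin X .
\end{equation}
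Let $s$ cost $1$ and $u_2$ cost $1/4$. The firm hires everybody when $u_1$ costs $1/4$, and nobody when $u_1$ costs $2$. Thus $u_1$ has become a complement to $u_2$. Call two workers \textbf{related} if they are substitutes or complements. We will see that no valuation on these three workers relates $s$ to both unskilled workers and leaves the two unrelated. One might guess that being related is transitive, but this is false: two skilled workers can be related to two mutually unrelated workers, although not to three.

This paper asks which patterns of substitutes and complements a quasi-linear firm can have. For divisible goods, every symmetric pattern of signs arises from a linear demand system with a diagonally dominant matrix. For distinct indivisible workers we find three further restrictions.

First, chains of relations do not transmit supply shocks. Consider a large market of identical firms, each hiring at most one worker of each kind. If $a$ and $c$ are unrelated, then the supply of $c$ has no effect on the equilibrium salary of $a$, however the two are linked through other workers (Theorem \ref{thm_supply}). This fails as soon as a firm can hire two workers of one kind at a common salary.

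Second, a small group can connect only a few unrelated parts of the firm. The workers related to a group of $m$ workers split into at most $2^{m-1}$ mutually unrelated parts, and into at most $m$ under gross substitutes (Theorem \ref{thm_bridge}).

Third, a worker with many relations belongs to a large set of mutually related workers. If she has $d$ relations, such a set has size at least of order $\log d/\log\log d$. Under gross substitutes it has size at least $(1-o(1))\log_2 d$, which is asymptotically best possible (Theorem \ref{thm_clique}).

The second restriction is exact for two natural forms of organization. It characterizes the feasible triangle-free networks of groups (Theorem \ref{thm_network}) and the hierarchies that are feasible under gross substitutes (Theorem \ref{thm_hierarchy}). We do not characterize all feasible patterns. We show instead that recognizing them is NP-hard, even without complements (Theorem \ref{thm_hard}). Finally, every symmetric pattern on $n$ workers becomes feasible if we may add about $2\log_2 n$ workers whose relations are not prescribed, and about $\log_2 n$ may be needed (Theorem \ref{thm_hidden}).

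\subsection{Related literature}

We use the pairwise notions of \cite{H21}, whose symmetry theorem is our starting point. Work on existence, such as \cite{KC82}, \cite{SY06}, \cite{BK19}, and \cite{H22}, limits the relations or the teams that a firm may have. We ask which sets of relations can occur exactly, so that some are required and the others are forbidden.

The distinction between effects of prices on quantities and effects of quantities on prices is discussed by \cite{H70}. Indirect effects through a third divisible good are studied by \cite{S74} and \cite{O90}. For indivisible goods, \cite{FI13} and \cite{COP15} use graphs that record whether one good changes the marginal value of another. Every graph arises in that sense, and (\ref{exam_in2}) shows that such a graph need not describe demand.

The closest results we know concern special valuations. By \cite{S71}, an indecomposable convex game has a full-dimensional core. It follows that being related is transitive when there are no substitutes. Under gross substitutes, the condition of \cite{RGP02} makes strict substitution transitive at each fixed set of other employees. \cite{W35} proved that lying on a common circuit of a matroid is transitive. Theorem \ref{thm_supply} rests on an extension of Whitney's theorem from matroids to all polytopes with 0--1 vertices (Lemma \ref{lma_W}), which we derive with the help of \cite{GGMS87}. We also use the geometry of demand of \cite{BK19}. The counting in Theorem \ref{thm_clique} adapts an argument of \cite{NS94} for Boolean functions.

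Section \ref{Sec_M} sets up the model and Section \ref{Sec_R} states the three restrictions. Section \ref{Sec_App} treats networks and hierarchies, and Section \ref{Sec_G} treats arbitrary patterns. Section \ref{Sec_Concl} lists open questions. The Appendix contains the proofs.

\section{Model}\label{Sec_M}

\subsection{Quasi-linear market}

There is a finite set $W$ of workers. A firm has a valuation $v:2^W\rightarrow\mathbb{R}$. For a salary vector $p\in\mathbb{R}^W$, write $p(X)=\sum_{w\in X}p_w$. The firm's profit function is
\begin{equation*}
V(p)=\max_{X\subseteq W}\{v(X)-p(X)\},
\end{equation*}
and $D(p)$ is the collection of maximizers. A worker is \textbf{demanded} at $p$ if she belongs to some set in $D(p)$. We identify sets with their indicator vectors and write $X+a$ for $X\cup\{a\}$.

\subsection{Patterns}

\begin{definition}[\citealp{H21}]\label{Def_sc}
Worker $a$ is a \textbf{substitute} to another worker $b$ if, at some salary vector, lowering only $p_a$ turns $b$ from demanded to not demanded. She is a \textbf{complement} to $b$ if, at some salary vector, lowering only $p_a$ turns $b$ from not demanded to demanded.\footnote{Salaries may be negative. For a monotone valuation, positive salaries give the same relations. Adding a large multiple of $|X|$ makes any valuation monotone without changing its relations.}
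\end{definition}

Both relations are symmetric by Theorem 3 of \cite{H21}, and a pair may belong to both. A \textbf{pattern} is a pair of graphs on $W$, one for substitutes and one for complements. It is \textbf{feasible} if some valuation has exactly these relations. The \textbf{relation graph} joins two workers when they are related. A valuation satisfies \textbf{gross substitutes} if it has no complements.\footnote{By Lemma \ref{lma_basic} this says that $V$ is submodular, which is equivalent to the condition of \cite{KC82}; see \cite{AM02}.}

\begin{example}\label{exam_two}
There are skilled workers $s_1,s_2$ and unskilled workers $u_1,u_2$. The first skilled worker hired produces $4$, and the second produces $1$. Worker $u_1$ produces $1$ if at least one skilled worker is hired, and $u_2$ produces $1$ if both are. With $\pi(x,y)=\max\{0,-x,-y,1-x-y\}$, we have
\begin{equation*}
V(p)=\pi(\min\{p_{s_1},p_{s_2}\}-4,\ p_{u_1})+\pi(\max\{p_{s_1},p_{s_2}\}-1,\ p_{u_2}).
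\end{equation*}
Indeed, the second skilled position is worth filling only if both skilled salaries are at most $2$, and then the first is filled anyway. Each skilled worker is a complement to each unskilled worker, while $u_1$ and $u_2$ are unrelated.
\end{example}

\section{Restrictions}\label{Sec_R}

\subsection{Supply shocks}

Consider a unit mass of firms, all with valuation $v$. Each $w\in W$ now stands for a kind of worker, available in mass $y_w\in(0,1)$, and each firm hires at most one worker of each kind. A vector $p$ is an \textbf{equilibrium} at $y$ if $y$ lies in the convex hull of $D(p)$.

\begin{theorem}\label{thm_supply}
If $a$ and $c$ are unrelated, then the set of equilibrium salaries of $a$ does not depend on $y_c$.
\end{theorem}

One would expect a larger supply of $c$ to lower the salary of her substitute $b$, and hence the salary of $b$'s substitute $a$. The theorem says that this can happen only if $a$ and $c$ are themselves related. The next example shows the role of hiring at most one worker of each kind.

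\begin{example}
Each firm has two jobs, each worth $1$. The first can be done by $a$ or $b$, and the second by $b$ or $c$. If a firm may hire two workers of kind $b$, then at positive salaries it fills the two jobs independently, so $a$ and $c$ are unrelated. Yet the salary of $a$ is $1$ when $y_a+y_b+y_c<2$ and $0$ when $y_a+y_b+y_c>2$.
\end{example}

\subsection{Groups and their neighbors}

For $M\subseteq W$, let $N(M)$ be the set of workers outside $M$ who are related to some member of $M$. The \textbf{branches} of $M$ are the connected components of the relation graph restricted to $N(M)$.

\begin{theorem}\label{thm_bridge}
Let $M$ be a set of $m\geq1$ workers.
\begin{description}
\item[(i)] $M$ has at most $2^{m-1}$ branches.
\item[(ii)] Suppose no worker outside $M$ has both a substitute and a complement in $M$, as is the case under gross substitutes. Then $M$ has at most $m$ branches.
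\end{description}
\end{theorem}

For $m=1$, the theorem says that the workers related to any given worker form a connected graph. This proves the claim made after (\ref{exam_in2}). It also shows that if no three workers are mutually related, then every worker is related to at most one other. The next result extends this from three to any number.

\begin{theorem}\label{thm_clique}
Suppose worker $b$ is related to $d$ workers, and the largest set of mutually related workers containing $b$ has size $k$. Then $d\leq(2k)^{4k}$. Under gross substitutes, $d\leq(k-1)2^{k-2}$. For every $k\geq 2$, some gross substitutes valuation has a worker with $d=2^{k-1}-1$.
\end{theorem}

\section{Application}\label{Sec_App}

In this section $W$ is partitioned into nonempty groups $M_h$ of sizes $m_h$.

First let the groups be the vertices of a graph $H$. A valuation \textbf{fits the network} $H$ if two workers are related exactly when they are in the same group or in adjacent groups. We consider networks without triangles. These include lines, grids, trees, and all networks whose edges join skilled groups to unskilled groups.

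\begin{theorem}\label{thm_network}
Let $H$ be triangle-free.
\begin{description}
\item[(i)] Some valuation fits $H$ if and only if $\deg(h)\leq2^{m_h-1}$ for all $h$.
\item[(ii)] Label each edge of $H$ either ``substitutes'' or ``complements''. Some valuation fits $H$, with only substitutes within groups and only the labeled relation along each edge, if and only if $\deg(h)\leq m_h$ for all $h$.
\end{description}
\end{theorem}

Taking $H$ to be a star shows that both bounds of Theorem \ref{thm_bridge} are attained for every $m$.

Next let the groups be the nodes of a rooted tree. A valuation \textbf{fits the hierarchy} if two workers are related exactly when they are in the same group or the group of one is an ancestor of the group of the other. A \textbf{top set} is a set of groups that contains the root and the parent of each of its other members.

\begin{theorem}\label{thm_hierarchy}
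Some gross substitutes valuation fits a hierarchy if and only if, for every top set $U$, the number of groups outside $U$ whose parent is in $U$ is at most $\sum_{h\in U}m_h$.
\end{theorem}

\begin{example}\label{exam_tree}
Consider a complete binary tree with $k-2\geq1$ levels below the root and one worker at each node other than the root. With one worker at the root, no valuation fits, by Theorem \ref{thm_bridge}. With two workers at the root, a top set of $j$ groups has $j+1$ workers and at most $j+1$ children outside it. Hence a gross substitutes valuation fits. Each worker at the root is related to $2^{k-1}-1$ others, and the largest set of mutually related workers has size $k$.
\end{example}

\section{Arbitrary patterns}\label{Sec_G}

Unless $\mathrm{P}=\mathrm{NP}$, no condition that can be checked in polynomial time characterizes all feasible patterns.

\begin{theorem}\label{thm_hard}
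Deciding whether a given pattern is feasible is NP-hard, even for patterns without complements.
\end{theorem}

Theorems \ref{thm_bridge} and \ref{thm_clique} use the full list of workers. The last result measures how many workers must go unobserved before symmetry is the only restriction on the rest.

\begin{theorem}\label{thm_hidden}
Every pattern on $n\geq2$ workers is the restriction of a feasible pattern with $\lceil2\log_2n\rceil+1$ additional workers. Some patterns require at least $\log_2(n-1)$ additional workers.
\end{theorem}

\section{Concluding remarks}\label{Sec_Concl}

Our results concern one firm, or many identical firms. When firms differ, a supply shock can travel from $c$ to $b$ through one firm and from $b$ to $a$ through another.

We leave two questions open. The first is whether the bound $(2k)^{4k}$ in Theorem \ref{thm_clique} can be replaced by $C^k$ for a constant $C$. The second is whether recognizing feasible patterns belongs to NP. A valuation lists exponentially many numbers, so it is not itself a short certificate.

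\section{Appendix}

\subsection{Preliminaries}

Define the reservation salary of $b$ by
\begin{equation*}
\theta_b(p)=\max_{X\not\ni b}\{v(X+b)-p(X)\}-\max_{X\not\ni b}\{v(X)-p(X)\}.
\end{equation*}
It does not depend on $p_b$, and $b$ is demanded if and only if $p_b\leq\theta_b(p)$. Let $d_b(p)\in\{0,1\}$ indicate this event. Then $-d_b$ is the left derivative of $V$ in $p_b$. Workers $a$ and $b$ are unrelated if and only if $\theta_b$ does not depend on $p_a$.

Fix $L>\max v-\min v$. A worker with salary $-L$ is in every demanded set, and a worker with salary $L$ is in none. We say that she is \textbf{forced} in or out.

A \textbf{cross difference} of a function $f$ in coordinates $(a,b)$ is $f(x',y')-f(x',y)-f(x,y')+f(x,y)$, where $x<x'$, $y<y'$, and the other coordinates are fixed. For $v$, this is $v(X+a+b)-v(X+a)-v(X+b)+v(X)$.

A nonempty set $T$ is a \textbf{switch} at $X$ if $D(p)=\{X,X\triangle T\}$ for some $p$. In that case $X$ and $X\triangle T$ are both more profitable than the sets between them, so
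\begin{equation}\label{insep}
v(X\triangle T)+v(X)>v(X\triangle A)+v(X\triangle(T\setminus A))\qquad\text{for }\emptyset\neq A\subsetneq T.
\end{equation}

We use the following observation twice. Let $f$ be continuous and piecewise linear on a box or on $\mathbb{R}^W$, and call the codimension-one boundaries between its pieces \textbf{walls}.
\begin{quote}
$(\ast)$ If no wall has a normal whose $a$-th and $c$-th entries are both nonzero, then all cross differences of $f$ in $(a,c)$ vanish.
\end{quote}
To see this, note that the jump of the gradient across a wall is normal to the wall. Almost every line in direction $c$ leaves a piece only through a wall whose normal has a nonzero $c$-th entry. So the derivative of $f$ in direction $a$ is constant along almost every such line. Integrating this derivative and using continuity gives $(\ast)$.

\begin{lemma}\label{lma_basic}
\begin{description}
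\item[(i)] Two workers are substitutes (complements) if and only if $V$ has a negative (positive) cross difference in their salaries.
\item[(ii)] If $v$ has a negative (positive) cross difference in $(a,b)$, then $a$ and $b$ are substitutes (complements).
\item[(iii)] Two workers are related if and only if some switch contains both.
\item[(iv)] Under gross substitutes, $a$ and $b$ are related if and only if $v$ has a nonzero cross difference in $(a,b)$.
\end{description}
\end{lemma}

\begin{proof}
(i) Worker $a$ is a substitute (complement) to $b$ exactly when some increase of $p_a$ raises (lowers) $\theta_b$. Raising $p_b$ from $y$ to $y'$ lowers $V$ by the length of $[y,y']\cap(-\infty,\theta_b]$. The claim follows.

(ii) If the members of $X$ are forced in and all other workers except $b$ are forced out, then $\theta_b=v(X+b)-v(X)$. Compare $X$ with $X+a$.

(iii) Let $D(p)=\{X,X\triangle T\}$. Near $p$ only these two sets can be demanded, and moving the salary of any member of $T$ tips the choice between them. Hence two members of $T$ are complements if both or neither belong to $X$, and substitutes otherwise. Conversely, in the relative interior of a wall of $V$ the demanded sets are collinear 0--1 vectors, so there are exactly two. The support of the normal is therefore a switch. Now apply $(\ast)$ and (i).

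(iv) By the proof of (iii), a switch with three or more members contains a pair of complements. So if $a$ and $b$ are related, $\{a,b\}$ is a switch, and (\ref{insep}) gives a nonzero cross difference. The converse is (ii).
\end{proof}

\begin{lemma}\label{lma_excl}
Let $A$ and $C$ be disjoint subsets of $W\setminus\{b\}$ such that no member of $A$ is related to a member of $C$. Fix the salaries outside $A\cup C$. Then $\theta_b$ depends only on $p_A$ or only on $p_C$.
\end{lemma}

\begin{proof}
Summing vanishing cross differences gives
\begin{equation*}
V(p_A,p_C)=V(p_A,0)+V(0,p_C)-V(0,0)
\end{equation*}
for every value of $p_b$. Take the left derivative at $p_b=t$. This shows that the indicator of the set $E_t=\{(p_A,p_C):\theta_b\geq t\}$ is a function of $p_A$ plus a function of $p_C$. If both were nonconstant, the sum would take at least three values. So $E_t$ has the form $E\times\mathbb{R}^C$ or the form $\mathbb{R}^A\times E$.

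The sets $E_t$ are nested. A nonempty proper set of one form cannot contain a nonempty proper set of the other form. Hence all the $E_t$ have the same form.
\end{proof}

\subsection{Proof of Theorem \ref{thm_supply}}

For $\xi\in\mathbb{R}^W$ and $J\subseteq W$, let $\xi^J$ agree with $\xi$ on $J$ and vanish elsewhere. A linear subspace \textbf{splits along} $J$ if it contains $\xi^J$ whenever it contains $\xi$. A subspace splits along $J$ if and only if its orthogonal complement does. For a polytope $P$, let $P^\perp$ be the space of all $\xi$ such that $\xi\cdot x$ is constant on $P$.

We use two facts about matroids. Recall that a separator is a set whose rank and the rank of whose complement add up to the rank of the matroid.
\begin{itemize}
\item If no separator contains exactly one of two given elements, then some circuit contains both (\citealp{W35}).
\item If a polytope has 0--1 vertices and every edge is parallel to a difference $e_i-e_j$ of two unit vectors, then its vertices are the bases of a matroid (\citealp{GGMS87}).
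\end{itemize}

\begin{lemma}\label{lma_W}
Let $P$ be a polytope with 0--1 vertices, and let $a\neq c$. If no edge of $P$ changes both coordinates $a$ and $c$, then $P^\perp$ splits along some set that contains $a$ but not $c$.
\end{lemma}

\begin{proof}
Take a counterexample $P$ of least dimension, over all finite sets of coordinates. It is not a point, and all its nonempty proper faces satisfy the conclusion.

\emph{Step 1: we may assume that $P^\perp$ is spanned by one vector $\mu$ with $\mu_a\mu_c\neq0$.} The coordinate functions on the linear space parallel to $P$ form a matroid. Its separators are the sets along which this space splits. Hence some circuit $K$ contains $a$ and $c$. Choose $z\in K$, extend $K\setminus\{z\}$ to a basis $B$, and delete all coordinates outside $B+z$. This maps $P$ isomorphically onto a 0--1 polytope that spans a hyperplane, and the normal $\mu$ has support $K$. The image is again a counterexample of least dimension. We rename it $P$ and call its set of coordinates $W$.

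\emph{Step 2: facets.} For a facet $F$, the space $F^\perp$ has dimension two, contains $\mu$, and splits along a set $J(F)$ containing $a$ but not $c$. It is therefore spanned by $\mu$ and $\mu^{J(F)}$. Since $P$ is bounded, these vectors span $\mathbb{R}^W$ as $F$ ranges over the facets. So no entry of $\mu$ is zero. Replacing $x_i$ by $1-x_i$ where necessary, we may assume that all entries of $\mu$ are positive.

\emph{Step 3: if facets $F$ and $F'$ meet in a nonempty face $Q$ of dimension $\dim P-2$, then $J=J(F)$ and $J'=J(F')$ are nested.} Otherwise pick $i\in J\setminus J'$ and $j\in J'\setminus J$. The space $Q^\perp$ is spanned by $\mu$, $\mu^J$, and $\mu^{J'}$. So every $\xi\in Q^\perp$ satisfies
\begin{equation}\label{four}
\xi_a/\mu_a+\xi_c/\mu_c=\xi_i/\mu_i+\xi_j/\mu_j .
\end{equation}
This space splits along a set $A$ containing $a$ but not $c$. Applying (\ref{four}) to $\mu^A$ shows that $A$ contains exactly one of $i$ and $j$, say $i$. But then $\mu^{A\cap J'}$ belongs to $Q^\perp$ and violates (\ref{four}).

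\emph{Step 4: edges.} Let $E$ be an edge with direction $\delta\in\{-1,0,1\}^W$. Let $F$ be a facet containing $E$, and put $J=J(F)$. The space $E^\perp$ is spanned by $\mu^J$, $\mu^{W\setminus J}$, and the vectors $\mu^{J(F')}$ for those facets $F'$ that meet $F$ in a facet of $F$ containing $E$. By Step 3, either $J(F')\subseteq J$, or $\mu-\mu^{J(F')}$ is supported outside $J$. Hence $E^\perp$ splits along $J$, and so does the line spanned by $\delta$. That is, the support of $\delta$ lies inside $J$ or outside $J$.

The support of $\delta$ has at least two elements, because $\mu\cdot\delta=0$. Let $i$ and $j$ be two of them. Then $e_i/\mu_i-e_j/\mu_j$ is orthogonal to $\mu$ and to $\mu^{J(F)}$ for every facet $F\supseteq E$. These vectors span $E^\perp$, so $e_i/\mu_i-e_j/\mu_j$ is parallel to $\delta$. Thus $\delta=\pm(e_i-e_j)$.

\emph{Step 5: contradiction.} By Step 4, the vertices of $P$ are the bases of a matroid. All bases meet a given separator in the same number of elements, so the indicator vector of a separator belongs to $P^\perp$. Hence no separator contains exactly one of $a$ and $c$, and some circuit $K'$ contains both. Extend $K'\setminus\{a\}$ to a basis $B'$. Exchanging $c$ for $a$ in $B'$ gives another basis. These two bases are the only vertices of the face on which all other coordinates agree with $B'$. They form an edge that changes both $a$ and $c$.
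\end{proof}

Let $\widehat v$ be the smallest concave function on $[0,1]^W$ that agrees with $v$ at the vertices. The equilibria at $y$ are the supergradients of $\widehat v$ at $y$. The linear pieces of $\widehat v$, and all their faces, are convex hulls of collections $D(p)$. In particular, each wall of $\widehat v$ is a 0--1 polytope, and the coordinates changed by any one of its edges form a switch.

Let $a$ and $c$ be unrelated. By Lemma \ref{lma_basic}(iii), no edge of a wall changes both $a$ and $c$. By Lemma \ref{lma_W}, the line spanned by the normal of the wall splits along a set containing $a$ but not $c$. So the $a$-th or the $c$-th entry of the normal is zero. By $(\ast)$, the cross differences of $\widehat v$ in $(a,c)$ vanish. Therefore the two one-sided derivatives of $\widehat v$ in $y_a$ do not depend on $y_c$. The equilibrium salaries of $a$ form the closed interval between them. \qed

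\subsection{Proof of Theorem \ref{thm_bridge}}

Let $O=W\setminus M$. For $Y\subseteq M$, define
\begin{equation*}
\omega(Y;p_O)=\max_{Z\subseteq O}\{v(Y\cup Z)-p(Z)\}.
\end{equation*}
The subsets of $M$ are the vertices of a cube with $m2^{m-1}$ edges. For an edge $e=(Y,Y+b)$, let $\varphi_e(p_O)=\omega(Y+b;p_O)-\omega(Y;p_O)$. This is $\theta_b$ when $Y$ is forced in and the other members of $M\setminus\{b\}$ are forced out.

The function $\varphi_e$ depends only on the salaries in $N(M)$. Apply Lemma \ref{lma_excl} with $A$ a branch and $C$ the rest of $N(M)$. It follows that $\varphi_e$ depends on the salaries of at most one branch.

Now let $a\in N(M)$. There are $p_O$ and $p_O'$, differing only in that $p'_a>p_a$, such that
\begin{equation*}
\Delta(Y)=\omega(Y;p_O')-\omega(Y;p_O)
\end{equation*}
is not constant in $Y$. Otherwise, since $V(p)=\max_Y\{\omega(Y;p_O)-p(Y)\}$, the effect on $V$ of changing $p_a$ would never depend on $p_M$, contrary to Lemma \ref{lma_basic}(i). If $\Delta$ differs at the two ends of an edge $e$, then $\varphi_e$ depends on $p_a$.

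(i) The cube stays connected after fewer than $m$ edges are removed. So $\Delta$ changes along at least $m$ edges. Each branch thus accounts for at least $m$ of the $m2^{m-1}$ edges, and no edge is counted twice.

(ii) Fix a path of $m$ edges from $\emptyset$ to $M$. If $a$ has no complement in $M$, raising $p_a$ weakly raises every $\varphi_e$. If she has no substitute in $M$, it weakly lowers every $\varphi_e$. In both cases $\Delta$ is monotone and nonconstant, so $\Delta(\emptyset)\neq\Delta(M)$. Hence
\begin{quote}
$(\ast\ast)$ for each $a\in N(M)$, some edge $e$ of the path has $\varphi_e$ depending on $p_a$.
\end{quote}
Each edge serves at most one branch, so there are at most $m$ branches. \qed

\subsection{Proof of Theorem \ref{thm_clique}}

The case $k=1$ is trivial, so let $k\geq2$. We use three standard results.
\begin{itemize}
\item A nonzero multilinear polynomial of degree at most $r$ is nonzero on at least a fraction $2^{-r}$ of the Boolean cube (see \citealp{NS94}).
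\item For a Boolean function of degree at most $r$ and any input, there are at most $2r^2$ disjoint sets of variables such that flipping any one of the sets changes the value (\citealp{NS94}).
\item A family of more than $j!\,r^j$ sets of size $j$ contains a \emph{sunflower} of $r+1$ sets, that is, $r+1$ sets whose pairwise intersections are all equal (\citealp{ER60}).
\end{itemize}

Fix a worker $w$. Force some of the other workers in or out according to a set $Y$, and hold the remaining salaries fixed. Then $\theta_w$ and $d_w$ are multilinear polynomials in the indicator vector of $Y$. By Lemma \ref{lma_excl}, no monomial contains two unrelated workers. Hence both polynomials have degree at most $k-1$ if $w=b$, since only members of $N(\{b\})$ then appear. The same holds for any $w$ if only members of $N(\{b\})$ are varied.

\medskip
(1) \emph{Gross substitutes.} Force all workers other than $b$. By Lemma \ref{lma_basic}(iv), for each $a$ related to $b$, the effect on $\theta_b$ of adding $a$ to $Y$ is a nonzero polynomial of degree at most $k-2$. So flipping $a$ changes $\theta_b$ at a fraction at least $2^{2-k}$ of all sets $Y$. At a given $Y$, the workers whose flip changes $\theta_b$ are related to $b$, and to each other by Lemma \ref{lma_excl}. There are at most $k-1$ of them. Averaging over $Y$ gives $d\,2^{2-k}\leq k-1$.

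\medskip
(2) \emph{General valuations.} Let $\mathcal{T}$ be the family of switches that contain $b$ and at least one other worker. By Lemma \ref{lma_basic}(iii), they have size at most $k$ and cover all workers related to $b$.

\emph{Each $T\in\mathcal{T}$ is a switch at a fraction at least $4^{1-k}$ of all subsets of $W$.} Let $D(p)=\{X,X\triangle T\}$. Force the workers outside $T$ according to a set $Y\subseteq W\setminus T$. For $Y=X\setminus T$, the firm's optimal choices within $T$ are exactly $X\cap T$ and $T\setminus X$. Let $\Pi\subseteq\mathbb{R}^T$ be the hyperplane on which these two choices tie for this $Y$.

Move $p_T$ slightly within $\Pi$ so that it lies on no other hyperplane on which two subsets of $T$ tie for some $Y$. The normal of $\Pi$ determines the pair $\{X\cap T,T\setminus X\}$. So for every $Y$, the optimal choice within $T$ is now either unique or this pair.

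For small $\varepsilon>0$, the second case occurs exactly when $d_b(p)-d_b(p+\varepsilon e_b)\neq0$. This difference is a polynomial in $Y$ of degree at most $k-1$, and it is nonzero at $X\setminus T$. Hence the second case occurs for a fraction at least $2^{1-k}$ of the sets $Y$. For each such $Y$, the set $T$ is a switch at two of the $2^{|T|}$ sets that agree with $Y$ outside $T$. The claim follows.

\emph{At most $(2k^4)^{k-1}$ members of $\mathcal{T}$ are switches at a given $X$.} Suppose $r\geq2$ of them, of equal size, form a sunflower $K\cup A_1,\ldots,K\cup A_r$. Here $b\in K$ and the $A_i$ are nonempty and disjoint. By (\ref{insep}), flipping $K$ raises $v$ by strictly more at $X\triangle A_i$ than at $X$.

Flip the members of $K$ one at a time in a fixed order. For each $i$, the gain at some step is strictly larger when $A_i$ has been flipped. The same step, at which a worker $w$ is flipped, serves at least $r/k$ indices $i$. Force all workers other than $w$ according to the set reached from $X$ just before this step. Flipping any one of these $A_i$ then moves $\theta_w$ strictly, always in the same direction. For a suitable $p_w$, each such flip changes $d_w$. As a function of the members of the sets $A_i$, $d_w$ has degree at most $k-1$. Therefore $r/k\leq2k^2$.

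Apply the sunflower bound to the sets $T\setminus\{b\}$ of each size. The number of members of $\mathcal{T}$ that are switches at $X$ is at most
\begin{equation*}
\sum_{j=1}^{k-1}j!\,(2k^3)^j\leq k!\,(2k^3)^{k-1}\leq(2k^4)^{k-1}.
\end{equation*}

Averaging over $X$ gives $|\mathcal{T}|\leq(8k^4)^{k-1}$. Hence $d\leq k(8k^4)^{k-1}\leq(2k)^{4k}$.

\medskip
(3) The last statement is Example \ref{exam_tree} for $k\geq3$, and a pair of substitutes for $k=2$. The example uses Theorem \ref{thm_hierarchy}, whose proof does not use the present theorem. \qed

\subsection{Proof of Theorem \ref{thm_network}}

Since $H$ is triangle-free, the branches of $M_h$ are the groups adjacent to $h$. Necessity in both parts therefore follows from Theorem \ref{thm_bridge}. Below, $[\cdot]$ is $1$ if the statement in brackets holds and $0$ otherwise, and $X_h=X\cap M_h$.

\medskip
(1) \emph{Sufficiency in (i).} The group $M_h$ has $2^{m_h-1}$ subsets of even size. Assign distinct even subsets $Y_{h,e}$ to the edges $e$ at $h$, and let
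\begin{equation*}
v(X)=\sum_{e=gh}[X_g=Y_{g,e}]\,[X_h=Y_{h,e}]-2\sum_h\,[\,|X_h|\text{ is even}\,].
\end{equation*}
For two workers in one group, the second sum contributes $\pm4$ to each cross difference, and the first contributes at most $2$ in absolute value. For two workers in adjacent groups, the term of their edge gives a nonzero cross difference. By Lemma \ref{lma_basic}(ii), all the required pairs are related.

Let $c_h$ be the least cost of an odd subset of $M_h$. For an even subset $Y$, put $q_Y=2+p(Y)-c_h$. Choosing $X_h$ amounts to paying $c_h$ and buying at most one even subset $Y$ at the price $q_Y$.

If $Y$ is not the unique cheapest subset of $M_h$, then adding or removing some worker gives an odd subset that costs no more, so $q_Y\geq2$. The purchase adds at most $1$ to the first sum, so it is never made. We may therefore drop the limit of one purchase per group. With $\pi$ as in Example \ref{exam_two}, this gives
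\begin{equation*}
V(p)=\sum_{e=gh}\pi(q_{Y_{g,e}},q_{Y_{h,e}})+\text{terms that each depend on one group's salaries}.
\end{equation*}
By Lemma \ref{lma_basic}(i), workers in distinct nonadjacent groups are unrelated.

\medskip
(2) \emph{Sufficiency in (ii).} We use the following construction. Let $v$ be a valuation on $O\cup\{z_1,\ldots,z_m\}$, and call the $z_j$ \textbf{positions}. Let $M$ be a set of $m$ new workers, and take $R>2+2(\max v-\min v)$. For $Z\subseteq O$ and $Y\subseteq M$, define
\begin{equation*}
v'(Z\cup Y)=v(Z\cup\{z_1,\ldots,z_{|Y|}\})-R\,(1+2+\cdots+|Y|).
\end{equation*}
We say that $v'$ is obtained by \textbf{staffing} the positions with $M$.

\begin{lemma}\label{lma_staff}
Under $v'$, the following hold.
\begin{description}
\item[(i)] Any two members of $M$ are substitutes and are not complements.
\item[(ii)] Two members of $O$ are substitutes (complements) only if they are so under $v$.
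\item[(iii)] A member of $O$ is a substitute (complement) to a member of $M$ only if she is so to some position under $v$.
\end{description}
In particular, staffing preserves gross substitutes.
\end{lemma}

\begin{proof}
By the choice of $R$, every cross difference of $v'$ in two members of $M$ is negative, so they are substitutes. Fix $p_O$ and maximize over $Z$. The resulting value of $Y$ is $f(|Y|)$ for a strictly concave function $f$. A member $i$ of $M$ is then demanded if and only if $p_i\leq f(r+1)-f(r)$, where $r$ is the number of members of $M$ who are strictly cheaper than $i$. Raising another salary in $M$ cannot increase $r$. This proves (i).

Let $q_j$ be the $j$-th lowest salary in $M$ plus $jR$. Consecutive $q_j$ differ by at least $R$. So under $v$, at the salaries $(p_O,q)$, every demanded set contains an initial segment of the positions and no others. Hence the profit function of $v'$ is $V'(p)=V(p_O,q)$. Statement (ii) follows from Lemma \ref{lma_basic}(i).

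Raising one salary in $M$ weakly raises every $q_j$. A cross difference of $V'$ in $a\in O$ and a member of $M$ is therefore a sum of cross differences of $V$ in $a$ and positions. This proves (iii).
\end{proof}

Give each $h$ a list of $m_h$ positions. Assign distinct positions, with indices $r_{h,e}$, to the edges $e$ at $h$. Let $\sigma_e=1$ for complements and $\sigma_e=-1$ for substitutes. Start from the valuation that earns $\sigma_e$ for each edge whose two positions are both filled. Its only relations are those between the two positions of an edge, with the labeled sign. Staff the lists one after another. The result is
\begin{equation}\label{netval}
v(X)=\sum_{e=gh}\sigma_e\,[\,|X_g|\geq r_{g,e}]\,[\,|X_h|\geq r_{h,e}]-\sum_hR_h\,(1+\cdots+|X_h|),
\end{equation}
with all $R_h>2$. By Lemma \ref{lma_staff}, it has no relations other than the prescribed ones.

Every cross difference of (\ref{netval}) within a group is negative. For workers at the two ends of $e=gh$, the cross difference is $\sigma_e$ when $r_{g,e}-1$ and $r_{h,e}-1$ other members of their groups are hired. So all the prescribed relations are present. \qed

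\subsection{Proof of Theorem \ref{thm_hierarchy}}

Let $M$ be the set of workers in a top set $U$. Every worker outside $M$ is related to the workers at the root. The branches of $M$ are the subtrees whose top group lies outside $U$ and has its parent in $U$. So necessity follows from Theorem \ref{thm_bridge}(ii).

For sufficiency, set $\nu(\text{root})=0$. For the other groups, define from the leaves upward
\begin{equation*}
\nu(h)=\max\Big\{1,\ \sum_{g\text{ child of }h}\nu(g)-m_h\Big\}.
\end{equation*}
We claim that every group $h$ satisfies
\begin{equation}\label{need}
\sum_{g\text{ child of }h}\nu(g)\leq m_h+\nu(h).
\end{equation}
Only the root needs an argument. Build a top set $U$ by starting from the root and repeatedly adding any child $g$ of a member with $\nu(g)>1$. Equality holds in (\ref{need}) at every added group, and $\nu=1$ at every group outside $U$ whose parent is in $U$. Summing over $U$, the left side of (\ref{need}) minus the right side at the root equals the number of these outside groups minus $\sum_{h\in U}m_h$. This is at most zero by hypothesis.

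We now construct valuations $v_h$ from the leaves upward. Let $P_h$ be a set of $\nu(h)$ auxiliary workers. The valuation $v_h$ will satisfy gross substitutes, treat the members of $M_h\cup P_h$ symmetrically, and fit the subtree of $h$ with $P_h$ added to its top group. At the root this proves the theorem.

Take the sum of the valuations $v_g$ over the children $g$ of $h$; it is zero if $h$ is a leaf. Regard the members of the sets $P_g$ as positions. By (\ref{need}), we can add worthless positions until there are exactly $m_h+\nu(h)$. Order them arbitrarily and staff them with $M_h\cup P_h$ to obtain $v_h$. By Lemma \ref{lma_staff}, $v_h$ satisfies gross substitutes, relates all members of $M_h\cup P_h$ to each other, and has no unwanted relations.

It remains to check the other required relations. By Lemma \ref{lma_basic}(iv), each relation of $v_g$ is shown by a nonzero cross difference. By symmetry, this cross difference depends on the other members of $P_g$ only through the number $j$ of them who are hired.
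\begin{itemize}
\item Consider two related workers in the subtree of $g$. Some initial segment of the positions contains exactly $j$ members of $P_g$, so the same cross difference occurs in $v_h$.
\item Consider a worker in the subtree of $g$ and a member of $P_g$. Use the initial segment that ends just before the $(j+1)$-th member of $P_g$. It gives a nonzero cross difference of $v_h$ between that worker and any member of $M_h\cup P_h$.
\end{itemize}
This completes the construction. \qed

\subsection{Proof of Theorem \ref{thm_hard}}

A dominating set of a graph is a set of vertices that contains, or is adjacent to, every vertex. Deciding whether a graph $H$ has a dominating set of size at most $m$ is NP-complete (\citealp{GJ79}). It remains so when $H$ has no cycle of length less than six, because inserting three new vertices on an edge raises the minimum size by exactly one.\footnote{One suitably chosen new vertex extends a dominating set of the old graph. Conversely, a dominating set of the new graph contains a new vertex. If it contains exactly one, delete that vertex. If it contains several, replace them by an endpoint of the old edge.} Let $H$ be such a graph, with at least $m\geq1$ vertices.

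Take a group $M_h$ of $\deg(h)+1$ workers for each vertex $h$, and a further group $M$ of $m$ workers. Prescribe that two workers are substitutes exactly when they are in the same group, are in adjacent groups, or one of them is in $M$. Prescribe no complements. We show that this pattern is feasible if and only if $H$ has a dominating set of size at most $m$.

\medskip
(1) Let $S$ be a dominating set, enlarged to size exactly $m$. Add an auxiliary worker $z_h$ to the group of each $h\in S$. Take the valuation (\ref{netval}) for the enlarged groups, with all $\sigma_e=-1$ and with the indices $r_{h,e}$ chosen from $\{2,\ldots,\deg(h)+1\}$. Then staff the workers $z_h$ with $M$.

By Lemma \ref{lma_staff}, there are no complements and no unwanted relations, and the members of $M$ are mutual substitutes. The required relations outside $M$ are shown by cross differences at which no member of $M$ is hired.

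Let $a\in M_h$, and choose $g\in S$ equal or adjacent to $h$. Hire as many members of $M$ as there are positions before $z_g$. The cross difference between $a$ and one more member of $M$ then equals a cross difference of (\ref{netval}) between $a$ and $z_g$. If $g=h$, it is negative. If $e=gh$ is an edge, it is $-1$ when $r_{g,e}-1$ and $r_{h,e}-1$ other members of the two enlarged groups are hired. This can be arranged whether or not $z_h$ is filled, since $1\leq r_{h,e}-1\leq\deg(h)$. So the pattern is feasible.

\medskip
(2) Let $v$ have the prescribed pattern. Consider the $m$ functions $\varphi_e$ in $(\ast\ast)$ for the set $M$, and fix one of them, $\varphi$. Let $S_\varphi$ be the set of vertices $h$ on whose group's salaries $\varphi$ depends. We show that $S_\varphi$ lies within distance one of a single vertex.

Call $h$ \emph{active} at $p$ if $\varphi$ varies with the salaries of $M_h$ when all other salaries are held at $p$. By Lemma \ref{lma_excl}, two distinct nonadjacent vertices are never active at the same $p$. The same lemma shows that the effect on $\varphi$ of changing the salaries of $M_h$ does not depend on the salaries of nonadjacent groups. So whether $h$ is active is determined by the salaries of its neighbors in $S_\varphi$.

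If two nonadjacent members of $S_\varphi$ had no common neighbor in $S_\varphi$, we could choose salaries that make both active. Hence the subgraph on $S_\varphi$ has diameter at most two. A shortest cycle in such a graph has length at most five, so the subgraph has no cycle. It is therefore a star, a single vertex, or empty.

By $(\ast\ast)$, the $m$ sets $S_\varphi$ cover the vertices of $H$. The centers of the nonempty ones form a dominating set of size at most $m$. \qed

\subsection{Proof of Theorem \ref{thm_hidden}}

List the prescribed relations as triples $(a_j,c_j,\sigma_j)$, with $\sigma_j=1$ for complements and $\sigma_j=-1$ for substitutes. There are fewer than $n^2$ of them. A set $M$ of $\lceil2\log_2n\rceil+1$ new workers has at least $n^2$ even subsets, so we can assign a distinct even subset $Y_j$ to each triple. For $Z\subseteq W$ and $Y\subseteq M$, let
\begin{equation*}
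v(Z\cup Y)=\sum_j\sigma_j\,[Y=Y_j]\,[a_j,c_j\in Z]-2\,[\,|Y|\text{ is even}\,].
\end{equation*}
Cross differences at $Y=Y_j$ show that every prescribed relation is present.

Now fix $p_M$. An even set $Y$ that is not the unique cheapest subset of $M$ is strictly worse than some odd set, whatever $Z$ is. So at most one $Y_j$ is relevant. Maximizing over $Y$ leaves a valuation on $W$ that is either constant, or a constant plus $\lambda\,[a_j,c_j\in Z]$ with $\lambda\sigma_j\geq0$. Such a valuation has at most the relation $(a_j,c_j,\sigma_j)$. Hence no other relation occurs within $W$.

For the lower bound, prescribe that one worker is related to the other $n-1$, who are mutually unrelated. Suppose $t$ additional workers suffice. Together with the first worker they form a set of size $t+1$ with $n-1$ branches. Theorem \ref{thm_bridge}(i) gives $n-1\leq2^t$. \qed

\end{document}
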